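\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\emptyset{\varnothing}

\title{Subadditive Load Balancing with Skill Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax load balancing with subadditive costs models the allocation of tasks to a team of robots.
We study robots that start at different places and are ranked by skill, so that each task may be given only to a robot of sufficient rank.
We show that, whatever the subadditive cost of the tasks, these two differences together cost only a constant factor: any $\alpha$-approximation algorithm for the problem with identical machines yields a $(16\alpha+12)(1+\varepsilon)$-approximation.
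The main tool is a token auction that groups the robots geometrically in all neighborhoods at once.
For multi-robot routing with skill levels and rank-dependent waiting times, this gives a constant approximation factor where a logarithmic one was known.
It also gives a constant factor for single-depot vehicle routing in which both speeds and capacities are non-uniform.
\end{abstract}

\section{Introduction}

The cost of serving a set of tasks is often less than the sum of the individual costs, because tasks share travel and setups.
Subadditive set functions describe this effect.
In minimax subadditive load balancing (SALB), we partition $n$ tasks among $m$ machines with subadditive costs $g_1,\ldots,g_m$ and minimize the largest cost.
The modular case has a 2-approximation \cite{LST90}.
In the value oracle model, even identical submodular costs admit no factor $o(\sqrt{n/\ln n})$ \cite{SF11}.

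Nagano and Kishimoto \cite{NK19} introduced SALB and asked which properties of the costs make it tractable.
Their approximation factor depends on the curvatures and can be linear in $n$.
Their application is multi-robot routing (MRR) \cite{MRR05}, where $g_j$ is a minimum spanning tree function rooted at robot $j$, plus a waiting time for each target.
An instance of SALB can be hard for two reasons: each cost may be complicated, and the costs may differ from one another.
This paper isolates the second reason.

Two basic differences between robots are where they start and what they are able to do.
Abilities are often ranked, as with payload, sensor precision, or a technician's grade.
Such rankings are called skill levels in vehicle routing \cite{CGS11} and inclusive processing sets in scheduling \cite{OLL08}.
For MRR with different starts and no skills, Even \textit{et al.}~\cite{EGKRS04} gave a 4-approximation for covering by rooted trees.
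For routing with robot-specific restrictions, repeated maximum coverage gives a factor of $O(\log n)$ \cite{GMNR16,YNS18}.
To our knowledge, no better factor was known when different starts and skill levels occur together, and recent work on heterogeneous multi-depot teams relies on heuristics \cite{KRDB24}.

We first prove that start positions and skill levels together cost only a constant factor for \emph{every} nondecreasing subadditive cost (Theorem~\ref{th:main}).
The reduction calls an algorithm for identical machines as a black box.
If all robots start at one point, one can use geometric grouping in the style of \cite{KK82}: form groups of $1,2,4,\ldots$ robots by rank, divide the tasks of each group without regard to skill, and hand the parts to the preceding group.
With many starts, the preceding group may be far away.
Each neighborhood then needs its own grouping, but the neighborhoods overlap, and solving them separately destroys the savings that subadditivity provides.
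We construct one global grouping that works in all neighborhoods simultaneously (Lemma~\ref{lem:auction}).

We then add waiting times that depend on the rank of the robot, and obtain a constant-factor algorithm for MRR with arbitrary starts, skill levels, and such waiting times (Theorem~\ref{th:mrr}).
Some structure on the skills is necessary, since arbitrary skills make the problem as hard as set cover (Proposition~\ref{prop:hard}).

Finally, we consider capacitated vehicle routing from one depot.
G{\o}rtz \textit{et al.}~\cite{GMNR16} gave a constant factor for non-uniform speeds and a common capacity, and left non-uniform capacities open.
Li \cite{Li26} improved their constants, again for a common capacity.
We obtain a constant factor when both speeds and capacities are arbitrary (Theorem~\ref{th:cvrp}).

\section{Subadditive functions and load balancing with skill levels}

\subsection{Exchangeable set functions}

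Let $V=[n]$ be the set of tasks, which we call \textit{targets}, and let $[m]$ be the set of \textit{robots}.
Unless stated otherwise, each $g_j:2^V\to\mathbb{R}$ is normalized ($g_j(\emptyset)=0$), nondecreasing, and subadditive ($g_j(S\cup T)\le g_j(S)+g_j(T)$).
We write $g_j(i)=g_j(\{i\})$, and $p(S)=\sum_{i\in S}p_i$ for a vector $p$.

We call $g_1,\ldots,g_m$ \textit{exchangeable} if
\begin{align}\label{eq:ex}
g_j(S)\le g_k(S)+g_k(i)+g_j(i)\qquad(\forall j,k\in[m],\ S\subseteq V,\ i\in V).
\end{align}
This expresses that the robots differ only in position: robot $j$ can go to target $i$, continue to the start of robot $k$, and then do whatever $k$ would do.

\subsection{Examples of exchangeable functions}

\paragraph{Identical functions.}
Copies of any one function satisfy \eqref{eq:ex}.
Since \eqref{eq:ex} is preserved under sums, we may add a common nondecreasing subadditive term to any exchangeable family.
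Examples are a waiting time $\beta|S|$ and a facility location function.

\paragraph{Routing functions.}
Let $d$ be a metric on $V$ and start points $r_1,\ldots,r_m$, with zero distances allowed.
Let $ST_j(S)$ be the length of a shortest tree that contains $r_j$ and $S$ and may use other points.
The union of two such trees is connected, so $ST_j$ is subadditive, and it is clearly nondecreasing.
Adding the edges $\{r_j,i\}$ and $\{i,r_k\}$ to a tree of robot $k$ proves \eqref{eq:ex}.

Let $MST_j(S)$, $RPC_j(S)$ and $TSP_j(S)$ be the lengths of a shortest spanning tree, path from $r_j$, and tour on $\{r_j\}\cup S$.
Doubling a tree and shortcutting gives
\begin{align}\label{eq:chain}
ST_j\le MST_j\le RPC_j\le TSP_j\le 2\,ST_j .
\end{align}
Thus results for $ST_j$ carry over to $MST_j$, although $MST_j$ need not be nondecreasing.

\subsection{Load balancing with skill levels}

The robots are numbered from the most skilled to the least skilled.
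Each target $i$ has a threshold $q(i)\in[m]$, and robot $j$ is \textit{eligible} for $i$ if $j\le q(i)$.
A partition $(S_1,\ldots,S_m)$ of $V$, with empty parts allowed, is \textit{feasible} if each $j$ is eligible for all targets in $S_j$.
\textit{SALB with skill levels} is the problem
\begin{align}\label{eq:skill}
\begin{array}{ll}
\mbox{min} & \max_{j\in[m]} g_j(S_j)\\
\mbox{s.\,t.} & (S_1,\ldots,S_m)\mbox{ is a feasible partition of }V.
\end{array}
\end{align}
We denote its optimal value by $OPT$.

Let $g_{\min}(S)=\min_j g_j(S)$.
In the \textit{uniform problem}, we are given $U\subseteq V$ and an integer $m'\ge1$, and we partition $U$ into at most $m'$ sets so as to minimize the largest value of $g_{\min}$.
This is load balancing on identical machines without skills.

\section{Algorithms for SALB with skill levels}

\begin{theorem}\label{th:main}
Let $g_1,\ldots,g_m$ be exchangeable and given by value oracles.
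Suppose that the uniform problem has a polynomial-time $\alpha$-approximation algorithm.
Then, for every $\varepsilon>0$, problem \eqref{eq:skill} has a polynomial-time $(16\alpha+12)(1+\varepsilon)$-approximation algorithm.
\end{theorem}

The algorithm has two components.
The auction in \S\ref{sec:auction} removes the skills, and the matching procedure in \S\ref{sec:match} removes the start positions.
We combine them in \S\ref{sec:ana}.

\subsection{The token auction}\label{sec:auction}

Suppose that each robot $k$ has a set $\Lambda(k)\subseteq[m]$ of robots that can take over its work.
In this subsection these sets are arbitrary.

\paragraph{Framework of the auction.}
Each robot $k$ has an integer \textit{height} $h(k)\ge0$.
There is one \textit{token} $(t,k)$, of \textit{level} $t$, for each $t=0,\ldots,h(k)$.
The token stands for the work that $k$ will receive in the $t$-th subproblem, and the robot that holds the token will do that work.
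A robot holds at most four tokens, and its height is determined by them:
\begin{align}\label{eq:height}
h(j)=\begin{cases}
0&\mbox{if $j$ holds fewer than four tokens},\\
1+(\mbox{lowest level of a token held by }j)&\mbox{otherwise}.
\end{cases}
\end{align}
Tokens prefer skilled robots, and robots prefer tokens of high level.
The procedure is deferred acceptance \cite{GS62}, except that a robot creates new tokens when its height rises.

\medskip\noindent
\begin{tabularx}{\linewidth}{lX}\toprule
\multicolumn{2}{l}{\textbf{Algorithm} \textsf{Auction}$(\Lambda)$}\\ \midrule
\textbf{0}: & Set $h(k):=0$ and create a free token $(0,k)$, $\forall k\in[m]$.\\
\textbf{1}: & If no token is free, stop. Otherwise take a free token $(t,k)$.\\
\textbf{2}: & If no $j\in\Lambda(k)$ has $h(j)\le t$, discard the token and go to Step 1. Otherwise give it to the smallest such $j$.\\
\textbf{3}: & If $j$ holds five tokens, free one of lowest level. Update $h(j)$ by \eqref{eq:height}. Create, as free tokens, all $(t',j)$ with $t'\le h(j)$ that were not created before. Go to Step 1.\\
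\bottomrule
\end{tabularx}
\medskip

\begin{lemma}\label{lem:auction}
\textsf{Auction} stops after $O(m^2)$ iterations.
At the end, if $t\le h(k)$, $j\in\Lambda(k)$ and $h(j)\le t$, then the token $(t,k)$ is held by a robot $s\in\Lambda(k)$ with $s\le j$.
\end{lemma}

\begin{proof}
A robot only frees its lowest token, so heights never decrease.

Consider the state after any iteration.
Let $a_t$ be the number of robots of height at least $t$, which is also the number of tokens of level $t$ created so far.
Each robot of height at least $t+1$ holds four tokens of level at least $t$.
Hence
\begin{align}\label{eq:count}
4a_{t+1}\le a_t+a_{t+1}+a_{t+2}+\cdots .
\end{align}
We show $a_{t+1}\le a_t/2$ by downward induction on $t$.
It holds for large $t$, where both sides vanish.
If it holds for all indices greater than $t$, then the right-hand side of \eqref{eq:count} is at most $a_t+2a_{t+1}$, which gives the claim for $t$.
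Since $a_0=m$, at most $2m$ tokens are ever created.

After $j$ frees a token of level $t$, we have $h(j)>t$, so this token never returns to $j$.
Each token is therefore taken in Step 1 at most $m+1$ times.

For the last statement, $h(j)\le t$ holds throughout the run.
So $(t,k)$ is never discarded, and Step 2 always gives it to a robot $s\le j$ in $\Lambda(k)$.
\end{proof}

\subsection{Matching sets to robots}\label{sec:match}

Fix a bound $B>0$, a number $\alpha\ge1$, and an integer $\gamma\ge1$.
Robot $j$ \textit{reaches} target $i$ if $g_j(i)\le B$.
Let $E(i)$ be the set of eligible robots that reach $i$.
A set $S$ is \textit{light} if $g_{\min}(S)\le\alpha B$.
Applying \eqref{eq:ex} with a robot that attains $g_{\min}(S)$, and using monotonicity, we obtain
\begin{align}\label{eq:light}
g_k(S)\le(2\alpha+1)B\qquad\mbox{if $S$ is light and $k$ reaches a target of $S$.}
\end{align}

A \textit{splitter} is a polynomial-time routine that takes $U\subseteq V$ and $J\subseteq[m]$ and partitions $U$ into nonempty sets.
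It \textit{succeeds} on $(U,J)$ if it returns at most $\gamma|J|$ sets and all of them are light.
We work under the following assumption.
\begin{itemize}
\item[(S)] Every $E(i)$ is nonempty, and the splitter succeeds on $(U,J)$ whenever $E(i)\subseteq J$ for all $i\in U$.
\end{itemize}

The sets returned by the splitter need not be matchable to robots that reach them.
However, some of them always form a crown in the sense of \cite{CFJ04}.
We assign those sets and split the remaining targets again.

\begin{lemma}\label{lem:match}
Assume \textup{(S)}, and let $E(i)\subseteq J$ for all $i\in W$.
In polynomial time we can partition $W$ into light sets and give each set to a robot of $J$ that reaches one of its targets, with at most $\gamma$ sets per robot.
\end{lemma}

\begin{proof}
Let $U$ be the set of remaining targets, initially $W$, and suppose $U\ne\emptyset$.
Let $N$ be the set of robots in $J$ that reach a target of $U$.
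It contains $E(i)$ for all $i\in U$, so $N\neq\emptyset$ and the splitter succeeds on $(U,N)$.
For $X\subseteq N$, let $\mathcal{P}(X)$ be the family of returned sets that contain a target reached by a robot of $X$.

We maintain a nonempty $X$ with $|\mathcal{P}(X)|\le\gamma|X|$, starting from $X=N$.
By bipartite matching, we try to give all sets of $\mathcal{P}(X)$ to robots of $X$ as the lemma requires.
If this fails, Hall's theorem gives a family $\mathcal{Q}\subseteq\mathcal{P}(X)$ whose set $Y\subseteq X$ of neighbors satisfies $|\mathcal{Q}|>\gamma|Y|$.
Here $Y\ne\emptyset$, and
\[
|\mathcal{P}(X\setminus Y)|\le|\mathcal{P}(X)|-|\mathcal{Q}|<\gamma|X\setminus Y| .
\]
So $X\setminus Y$ is nonempty, and we continue with it in place of $X$.
Eventually the matching exists.

We fix this matching and delete the targets of $\mathcal{P}(X)$ from $U$.
At least one target is deleted.
No robot of $X$ reaches a remaining target, so these robots receive nothing later.
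We repeat until $U$ is empty.
\end{proof}

\subsection{The algorithm and its analysis}\label{sec:ana}

The assignment of Lemma~\ref{lem:match} ignores skills.
The tokens repair it.

\medskip\noindent
\begin{tabularx}{\linewidth}{lX}\toprule
\multicolumn{2}{l}{\textbf{Algorithm} \textsf{Delegate}$(B,q)$}\\ \midrule
\textbf{0}: & Set $\Lambda(k):=\{j:\ g_j(i)\le B\mbox{ and }g_k(i)\le(2\alpha+1)B\mbox{ for some }i\in V\}$, $\forall k\in[m]$. Run \textsf{Auction}$(\Lambda)$.\\
\textbf{1}: & For each $t$, set $J_t:=\{k:h(k)\ge t\}$ and $W_t:=\{i\in V:\min_{j\in E(i)}h(j)=t\}$.\\
\textbf{2}: & For each $t$ with $W_t\ne\emptyset$, apply Lemma~\ref{lem:match} to $(W_t,J_t)$.\\
\textbf{3}: & Pass each subset of $W_t$ given to robot $k$ to the holder of the token $(t,k)$.\\
\bottomrule
\end{tabularx}
\medskip

\begin{prop}\label{prop:delegate}
Let $g_1,\ldots,g_m$ be exchangeable, and assume \textup{(S)}.
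Then \textsf{Delegate} returns a feasible partition in which each robot $s$ receives at most $4\gamma$ light sets $S$, each with $g_s(S)\le(4\alpha+3)B$.
\end{prop}

\begin{proof}
The sets $W_t$ partition $V$, and $E(i)\subseteq J_t$ for $i\in W_t$.
So Step 2 is valid.

Let $S\subseteq W_t$ be given to $k\in J_t$.
The token $(t,k)$ exists, and $g_k(S)\le(2\alpha+1)B$ by \eqref{eq:light}.
Take any $i\in S$, and choose $j\in E(i)$ with $h(j)=t$.
We have $g_j(i)\le B$ and $g_k(i)\le g_k(S)\le(2\alpha+1)B$, so $j\in\Lambda(k)$.
By Lemma~\ref{lem:auction}, the token $(t,k)$ has a holder $s\in\Lambda(k)$, and $s\le j\le q(i)$.
The holder does not depend on $i$, so it is eligible for all of $S$.

Let $i'$ be a target that witnesses $s\in\Lambda(k)$.
By \eqref{eq:ex},
\[
g_s(S)\le g_k(S)+g_k(i')+g_s(i')\le(4\alpha+3)B .
\]
Finally, $s$ holds at most four tokens, and each brings at most $\gamma$ sets.
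\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\gamma=1$, and let the splitter run the given algorithm on $U$ with $m'=|J|$.
Suppose $B\ge OPT$.
An optimal partition assigns each $i$ to a robot of $E(i)$.
If $E(i)\subseteq J$ for all $i\in U$, this partition divides $U$ into at most $|J|$ sets with $g_{\min}\le B$.
Thus (S) holds.
By Proposition~\ref{prop:delegate} and subadditivity, the output has value at most $(16\alpha+12)B$.

It remains to choose $B$.
Let $B_0=\max_i\min_{j\le q(i)}g_j(i)$, so that $B_0\le OPT$.
Giving each target to its cheapest eligible robot has value at most $nB_0$, which settles the case $B_0=0$.
Otherwise we try $B=B_0,(1+\varepsilon)B_0,(1+\varepsilon)^2B_0,\ldots$ until $B\ge nB_0$, and return the best feasible output.
\end{proof}

\subsection{Waiting times that depend on the robot}

Now let target $i$ require work $p_i\ge0$, and let robot $j$ spend time $\beta_j$ per unit of work.
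We assume $0<\beta_1\le\cdots\le\beta_m$, so a more skilled robot works at least as fast.
If there are no skill constraints, this is only a numbering of the robots.
The cost of robot $j$ becomes $g_j(S)+\beta_jp(S)$, and these costs need not be exchangeable.

A \textit{fractional assignment} for $B$ is a vector $x\ge0$ such that
\begin{align}\label{eq:frac}
\begin{array}{l}
\sum_j x_{ij}=1\ \ (\forall i\in V),\qquad \sum_i\beta_jp_ix_{ij}\le B\ \ (\forall j\in[m]),\\[1mm]
x_{ij}=0\ \mbox{ unless }\ j\le q(i),\ g_j(i)\le B\mbox{ and }\beta_jp_i\le B.
\end{array}
\end{align}

\begin{theorem}\label{th:round}
Let $g_1,\ldots,g_m$ be exchangeable, and let $x$ be a fractional assignment for $B$.
Suppose that the splitter succeeds on $(U,J)$ whenever $\sum_{j\in J}x_{ij}\ge1/2$ for all $i\in U$.
Then in polynomial time we can find a feasible partition with
\[
g_j(S_j)+\beta_jp(S_j)\le\bigl(4\gamma(4\alpha+5)+8\alpha+16\bigr)B\qquad(\forall j\in[m]).
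\]
\end{theorem}

The proof divides the fractional assignment of each target at its median.
The more skilled half pays for forming light sets, and the less skilled half pays for any excess work in them.
The last step uses the slots of Shmoys and Tardos \cite{ST93}.

\begin{proof}
Let $c_j=B/\beta_j$, so $c_1\ge\cdots\ge c_m$.
Lower each $q(i)$, if necessary, until $p_i\le c_j$ for all $j\le q(i)$.
This preserves \eqref{eq:frac}.

\smallskip\noindent\textbf{Light sets.}
Let $\mu(i)$ be the least $j$ with $\sum_{k\le j}x_{ik}\ge1/2$.
Then $\mu(i)\le q(i)$ and $\sum_{k\ge\mu(i)}x_{ik}\ge1/2$.
The robots $j\le\mu(i)$ that reach $i$ carry at least half of $i$, so (S) holds for the thresholds $\mu$.
We run \textsf{Delegate}$(B,\mu)$.

\smallskip\noindent\textbf{Chunks.}
Let $S$ be a light set received by robot $s$.
Every $i\in S$ has $s\le\mu(i)$, and hence $p_i\le c_s$.
Sort $S$ by nondecreasing $q(i)$ and cut it into consecutive chunks, closing a chunk as soon as its work reaches $c_s$.
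Every chunk has work less than $2c_s$, and every chunk but the last has work at least $c_s$.
Robot $s$ keeps the first chunk.

For any other chunk $C$, let $C^-$ be its predecessor, and define
\[
z_{Ck}=\frac{4}{c_k}\sum_{i\in C^-}p_ix_{ik}\quad(k\ge s),\qquad z_{Ck}=0\quad(k<s).
\]
The predecessors of distinct chunks are disjoint, so \eqref{eq:frac} gives $\sum_Cz_{Ck}\le4$, where the sum runs over the chunks of all light sets.
Since $s\le\mu(i)$ for $i\in C^-$, we also have
\begin{align}\label{eq:supply}
\sum_k c_kz_{Ck}\ge2p(C^-)\ge2c_s .
\end{align}
If $z_{Ck}>0$, then $k$ reaches a target of $C^-$ and is eligible for it.
By the sorting, $k$ is eligible for all of $C$.
By \eqref{eq:light}, $g_k(C)\le g_k(S)\le(2\alpha+1)B$.

\smallskip\noindent\textbf{Slots.}
For each $C$, lay out the masses $z_{C1},\ldots,z_{Cm}$ in this order and cut them into slots of mass one.
The last slot may be incomplete.
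This is a fractional assignment of the complete slots to the robots in which each robot gets mass at most four.
By integrality of bipartite matching, we can choose for every complete slot a robot that appears in it, using each robot at most four times in total.

The first slot of $C$ contributes at most $c_s$ to the left-hand side of \eqref{eq:supply}.
Every later slot contributes at most $c_k$, where $k$ is the robot chosen for the preceding slot.
Therefore the values $c_k$ of the robots chosen for the slots of $C$ sum to at least $c_s$.

Go through the complete slots of $C$.
In each, give targets of $C$ to the chosen robot $k$ until their work reaches $2c_k$ or $C$ is exhausted.
Since $p(C)<2c_s$, all of $C$ is assigned.
Since $p_i\le c_k$ for $i\in C$, each slot brings work less than $3c_k$.

\smallskip
Each robot keeps at most $4\gamma$ first chunks, each of total cost at most $(4\alpha+3)B+2B$.
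It serves at most four slots, each of total cost at most $(2\alpha+1)B+3B$.
Subadditivity gives the bound.
\end{proof}

\section{Intractability of unranked skills}

Theorem~\ref{th:main} does not extend to arbitrary eligibility.
The following is a short version of the hardness result of Jansen, Maack and M\"acker \cite{JMM18} for scheduling with setup times.

\begin{prop}\label{prop:hard}
If each target has an arbitrary set of eligible robots, then it is NP-hard to approximate the minimax value within $c\log n$, for some constant $c>0$.
This holds for identical minimum spanning tree functions on a star, where the uniform problem can be solved exactly.
\end{prop}

\begin{proof}
Take a set cover instance with sets $A_j$, $j\in\mathbb{Z}_m$.
All robots start at the center of a star with unit edges and leaves $u\in\mathbb{Z}_m$.
For each leaf $u$ and element $e$, place at $u$ a target for which robot $j$ is eligible exactly when $e\in A_{j+u}$.
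The cost of a set is the number of leaves it meets, so the uniform problem is solved by distributing the leaves evenly.

Given a cover $K\subseteq\mathbb{Z}_m$, send the robots in $K-u$ to leaf $u$.
Each robot then visits at most $|K|$ leaves.
Conversely, in a solution of value $T$ some leaf is visited by at most $T$ robots, and these robots give a cover of size at most $T$.
The claim follows from the logarithmic hardness of set cover \cite{DS14}.
\end{proof}

\section{Application to multi-robot routing}

\subsection{Different starts, skills, and waiting times}

\begin{theorem}\label{th:mrr}
Let the cost of robot $j$ be $MST_j(S)+\beta_jp(S)$, where $0<\beta_1\le\cdots\le\beta_m$.
For arbitrary metrics, start points and thresholds, the minimax problem has a deterministic polynomial-time $850$-approximation algorithm.
The same holds with $ST_j$, $RPC_j$ or $TSP_j$ in place of $MST_j$.
\end{theorem}

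The routing problem of \cite{NK19} is the case in which all $p_i$ are equal, all $\beta_j$ are equal, and $q\equiv m$.
We use the linear system $LP(B)$, which consists of \eqref{eq:frac} for $g_j=ST_j$ together with
\begin{align}\label{eq:cut}
y^j\ge0,\qquad \sum_e d(e)\,y^j_e\le B,\qquad y^j(\delta(X))\ge x_{ij}\ \ (\forall X\mbox{ with }i\in X,\ r_j\notin X)
\end{align}
for all $i$ and $j$.
Here $e$ ranges over pairs of points, and $\delta(X)$ is the set of pairs with exactly one point in $X$.
The cut constraints can be written with flows, so $LP(B)$ is solvable in polynomial time.

\begin{lemma}\label{lem:lp}
From a solution of $LP(B)$ we can compute in polynomial time a feasible partition and, for each $j$, a tree containing $r_j$ and $S_j$ whose length plus $\beta_jp(S_j)$ is at most $416B$.
\end{lemma}

\begin{proof}
We construct a splitter with $\gamma=2$ and $\alpha=9$.
We use the following result \cite{GW95}: if $y\ge0$ gives value at least one to every cut that separates a terminal set, then a tree on the terminals of length at most $2\sum_e d(e)y_e$ can be found in polynomial time.

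Let $\sum_{j\in J}x_{ij}\ge1/2$ for all $i\in U$.
Contract the start points of $J$ to one node, and take this node and $U$ as terminals.
The vector $2\sum_{j\in J}y^j$ satisfies the cut condition and has length at most $2|J|B$.
After undoing the contraction, we obtain at most $|J|$ trees that cover $U$ and have total length at most $4|J|B$.
Doubling and shortcutting gives at most $|J|$ paths that partition $U$ and have total length at most $8|J|B$.

Cut each path greedily into maximal segments of length at most $8B$.
A path of length $L$ yields at most $1+L/(8B)$ segments, so there are at most $2|J|$ in total.
Every target is within distance $B$ of some start point, so each segment has $g_{\min}\le9B$.

Theorem~\ref{th:round} now gives the factor $8\cdot41+88=416$.
Each use of \eqref{eq:ex} in its proof adds two edges to a known tree, so the trees are explicit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mrr}]
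By \eqref{eq:chain}, $LP(B)$ is feasible whenever $B$ is at least the optimal value.
Define $B_0$ as in the proof of Theorem~\ref{th:main}, using the full costs.
No set costs less than one of its singletons, so the optimal value again lies in $[B_0,nB_0]$.
On the grid with $\varepsilon=0.02$, take the least $B$ for which $LP(B)$ is feasible.
Apply Lemma~\ref{lem:lp}, and double and shortcut the trees.
The factor is at most $2\cdot416\cdot1.02<850$.
\end{proof}

\subsection{Non-uniform speeds and capacities}

Let all robots start at a depot $r$.
Robot $j$ has speed $\sigma_j>0$ and capacity $Q_j$, where $Q_1\ge\cdots\ge Q_m$.
The speeds are unrelated to the capacities.
Target $i$ has a demand $w_i\in(0,Q_1]$ that must be delivered in one visit.
A \textit{route} of robot $j$ is a sequence of round trips from $r$, each serving demand at most $Q_j$.
Its time is its length divided by $\sigma_j$, and we minimize the largest time.

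\begin{theorem}\label{th:cvrp}
Capacitated vehicle routing from one depot with non-uniform speeds and non-uniform capacities has a deterministic polynomial-time $O(1)$-approximation algorithm.
\end{theorem}

Capacity acts here both as a skill and as a rate of work.
Let $q(i)=\max\{j:Q_j\ge w_i\}$.
We may assume $d(r,i)>0$ for all $i$.
Divide the targets into rings $V_\ell=\{i:2^{\ell-1}<d(r,i)\le2^\ell\}$, and consider only the nonempty rings.
The next lemma, proved in \S A.1, shows that the rings can be served separately.

\begin{lemma}\label{lem:ring}
Suppose that robot $j$ serves $S$ by a route of length $L$.
For each ring that meets $S$, let
\[
z_\ell=\max\bigl\{1,\ ST_j(S\cap V_\ell)/2^\ell,\ w(S\cap V_\ell)/Q_j\bigr\}.
\]
Then $2^\ell\le L$ and $z_\ell\le n$ for these rings, and $\sum_\ell2^\ell z_\ell\le15L$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:cvrp}]
For a time bound $T$, consider the following system in nonnegative variables $x_{ij}$, $z_{j\ell}$ and $y^{j\ell}_e$:
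\[
\begin{array}{l}
\sum_jx_{ij}=1,\qquad x_{ij}=0\ \mbox{ if }j>q(i),\qquad x_{ij}\le z_{j\ell}\ \ (i\in V_\ell),\\[1mm]
\sum_\ell2^\ell z_{j\ell}\le15\sigma_jT,\qquad z_{j\ell}\le n,\qquad z_{j\ell}=0\ \mbox{ if }2^\ell>\sigma_jT,\\[1mm]
\sum_{i\in V_\ell}w_ix_{ij}\le Q_jz_{j\ell},\qquad \sum_ed(e)\,y^{j\ell}_e\le2^\ell z_{j\ell},\\[1mm]
y^{j\ell}(\delta(X))\ge x_{ij}\ \ (i\in X\cap V_\ell,\ r\notin X).
\end{array}
\]
By Lemma~\ref{lem:ring}, it is feasible if $T$ is at least the optimal time.
That time lies in $[T_0,nT_0]$, where $T_0=\max_i\min_{j\le q(i)}2d(r,i)/\sigma_j$.
Doubling from $T_0$, we find a solution with $T$ at most twice the optimal time.

\smallskip\noindent\textbf{Virtual robots.}
Fix a ring $\ell$.
Lay out $z_{1\ell},\ldots,z_{m\ell}$ in this order and cut them into slots $0,1,\ldots,F$ of mass $1/2$, of which only the last may be incomplete.
The total mass is between $1$ and $mn$, so $1\le F\le2mn$.
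Let $\theta_{aj}$ be the fraction of $z_{j\ell}$ that lies in slot $a$.

For $a=1,\ldots,F$, create a virtual robot at $r$ whose capacity $Q'_a$ is the smallest capacity appearing in slot $a-1$.
Every robot in slot $a$ has capacity at most $Q'_a$.
For $i\in V_\ell$, set
\[
x'_{ia}=2\sum_j\theta_{aj}x_{ij},\qquad y'^{\,a}=2\sum_j\theta_{aj}\,y^{j\ell}.
\]
Since $x_{ij}\le z_{j\ell}$, slot $0$ carries at most half of any target.
Hence $\sum_{a\ge1}x'_{ia}\ge1$, and we decrease $x'$ until equality holds.
Each slot has mass at most $1/2$, so $y'^{\,a}$ has length at most $2^\ell$ and $\sum_iw_ix'_{ia}\le Q'_a$.
Moreover, $x'_{ia}>0$ implies $w_i\le Q'_a$.

Thus $(x',y')$ solves $LP(2^\ell)$ for the targets $V_\ell$ and the virtual robots, with $p=w$, $\beta_a=2^\ell/Q'_a$, and thresholds $\max\{a:Q'_a\ge w_i\}$.
Lemma~\ref{lem:lp} partitions $V_\ell$ into sets $S_a$ whose individual demands are at most $Q'_a$.
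It also gives trees of lengths $L_a$ with
\[
L_a+2^\ell w(S_a)/Q'_a\le416\cdot2^\ell .
\]

\smallskip\noindent\textbf{Routes.}
Turn each tree into a tour of length at most $2L_a$.
Follow the tour, and return to $r$ whenever the next demand does not fit into $Q'_a$.
Two consecutive trips carry more than $Q'_a$ together, so there are at most $2w(S_a)/Q'_a$ returns.
Each adds length at most $2^{\ell+1}$.
The route therefore has length at most $1664\cdot2^\ell$, and any robot in slot $a-1$ has enough capacity to drive it.

\smallskip\noindent\textbf{Real robots.}
Regard this route as a job of size $2^\ell$, and assign the fraction $2\theta_{a-1,j}z_{j\ell}$ of it to robot $j$.
These fractions sum to one, because slot $a-1$ is complete.
Over all rings, robot $j$ has fractional load at most $30\sigma_jT$, and each job in its support has size at most $\sigma_jT$.

A fractional assignment can be rounded within its support, in polynomial time, so that each load grows by at most the largest size in that machine's support \cite{LST90,ST93}.
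After this rounding, every robot finishes by time $31\cdot1664\,T$.
\end{proof}

\section{Concluding remarks}

We showed that ranked skills and different start positions increase the approximation factor of subadditive load balancing by at most a constant factor.
This gives constant factors for two heterogeneous routing problems.
The constants are large, and we have neither optimized them nor tested the algorithms empirically.

Our results do not cover robots that differ in both start position and travel speed.
They also use a single ranking of the robots.
It would be interesting to know whether routing with two independent rankings, such as payload and precision, still admits a constant factor.

\section*{Supplementary Material}

\subsection*{A.1 \ Proof of Lemma~\ref{lem:ring}}

All sums below run over the rings that meet $S$.
We have $z_\ell\le n$, because each target of $S\cap V_\ell$ has distance at most $2^\ell$ from $r$ and demand at most $Q_j$.
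We bound the three terms in $z_\ell$ separately.

For $i\in S\cap V_\ell$ we have $2^\ell<2d(r,i)\le L$.
Hence $\sum_\ell2^\ell\le2L$.

A trip that serves $A$ has length at least $2\max_{i\in A}d(r,i)\ge\sum_{i\in A}2d(r,i)w_i/Q_j$, which is the radial bound of \cite{HR85}.
Summing over the trips gives $\sum_\ell2^\ell w(S\cap V_\ell)/Q_j\le L$.

For the trees, parametrize the route by its length $\tau\in[0,L]$.
Let $\rho(\tau)$ be the distance from $r$ at the visited points, interpolated linearly along each edge.
The function $\rho$ is 1-Lipschitz.
Let
\[
I_\ell=\{\tau:\ 2^{\ell-2}<\rho(\tau)\le2^{\ell+1}\}.
\]
Each $\tau$ lies in at most three of these sets, so their measures satisfy $\sum_\ell|I_\ell|\le3L$.

Join $r$ and the targets of $S\cap V_\ell$ by a path, in the order in which they are served.
We claim that each edge of this path has length at most four times the measure of $I_\ell$ in the corresponding interval of the route.
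\begin{itemize}
\item The first edge has length at most $2^\ell$, and the last $2^{\ell-2}$ units of its interval lie in $I_\ell$.
\item If the interval of a later edge lies entirely in $I_\ell$, the claim follows from the triangle inequality.
\item Otherwise, the first and the last $2^{\ell-2}$ units of that interval are disjoint and lie in $I_\ell$, while the edge has length at most $2^{\ell+1}$.
\end{itemize}
Therefore $\sum_\ell ST_j(S\cap V_\ell)\le4\sum_\ell|I_\ell|\le12L$.
Adding the three bounds gives $\sum_\ell2^\ell z_\ell\le15L$. \hfill$\square$

\end{document}
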